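# Deep Regression for Random Objects in Wasserstein Space: Minimax Rates and the Number of Atoms

Claude

*Autonomous unpublished manuscript*

## Abstract

Anchor-based deep learning predicts a random object by regressing its squared distances to reference objects on the predictors. Matabuena, Luo and Madrid Padilla bound the excess risk of this method when each scalar regression function is a hierarchical composition, and they leave optimality open. We determine the optimal rate for the type of response used in their glucose application: empirical distributions with $s$ atoms in the plane, under the $2$-Wasserstein distance. Let $\gamma$ be the largest ratio of input dimension to smoothness among the components. For every $s\ge3$, once the number of predictors exceeds a constant multiple of $s$, the minimax excess risk is
$$n^{-1/(\gamma+s-1)}$$
up to logarithmic factors. The earlier bound is at best $n^{-1/((\gamma+2)(s+1))}$. For distributions on the line, $n^{-2/(\gamma+2)}$ is attainable for every $s$. Our lower bound holds with uniform predictors and unique Fréchet means with quadratic growth. The upper bound rests on semiconcavity of the squared distance, and it also covers atoms in any dimension and all closed Riemannian manifolds.

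## 1 Introduction

Wearable sensors produce many measurements per individual, and their empirical distribution is increasingly used as a clinical outcome. A glucose record, for example, can be represented by a fixed number $s$ of points in the time–glucose plane. Predicting such an outcome is a problem of Fréchet regression (Petersen and Müller, 2019; Schötz, 2022), for which several neural-network methods are available (Iao et al., 2025; Kim et al., 2025).

For scalar responses, deep networks avoid the curse of dimensionality when the regression function is composed of low-dimensional smooth maps (Schmidt-Hieber, 2020; Kohler and Langer, 2021). Matabuena, Luo and Madrid Padilla (2026), henceforth MLM, bring this assumption to metric spaces. They require $x\mapsto\mathbb E[d^2(Y,y)\mid X=x]$ to be compositional for each fixed $y$. They fit one network for each of $k$ anchors and predict the anchor with the smallest fitted value. Up to logarithms, their excess-risk bound is the covering radius of the anchors plus $\sqrt k\,n^{-1/(\gamma+2)}$. We ask how much of the scalar advantage any method can retain under this assumption.

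Related results do not answer this question. The lower bounds of Im and Kurisu (2026) use an isometric copy of the real line, so they give Euclidean rates. Hundrieser et al. (2024) study difficulties caused by nearly nonunique Fréchet means, without predictors. Also without predictors, Portales et al. (2025) obtain root-$n$ sampling bounds for barycenters with a bounded number of atoms.

We make three contributions. First, we construct a multiscale anchor estimator for semiconcave losses in $D$ dimensions, with rate $n^{-1/(\gamma+\max\{2,(D+1)/2\})}$ up to a logarithm. Second, we prove a matching lower bound for planar empirical distributions. Each additional atom adds one to the denominator of the exponent, even though the compositional class is unchanged. Third, we show that when there are many atoms, this denominator grows at least linearly with the number of predictors. Compositional structure at every anchor therefore does not remove the curse of dimensionality for bivariate distributional responses.

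Several tools come from earlier work. Semiconcavity halves the dimension in empirical optimal transport through entropy bounds (Manole and Niles-Weed, 2024); here it acts through a variance bound. Our estimator combines chaining, as used algorithmically by Cesa-Bianchi et al. (2017), with pairwise tests in the style of Birgé (2006) and Baraud et al. (2017). The lower bound uses Assouad's method (Tsybakov, 2009), oscillating ridge functions (Candès, 1999), and smooth staircases of the kind used by Whitney (1935) and Grinberg (1985). Its main new ingredient is a perturbation of the response law whose effect on the Wasserstein risk is negligible except near one shape (Lemmas 2 and 3).

### 1.1 Notation

We write $a_+=\max\{a,0\}$, and $N(\varepsilon,\mathcal G)$ for the sup-norm covering number of a class $\mathcal G$. Positive constants $c,C$ may change between occurrences. They may depend on fixed dimensions and class parameters, but not on $n$. All predictor functions are defined on $[0,1]^p$.

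### 1.2 Outline

Section 2 describes the model and the estimator. Section 3 states the results, and Section 4 discusses their limits. The appendices contain the definitions and proofs.

## 2 Methodology

### 2.1 Preliminaries

Let $(\mathcal Y,d)$ be a compact metric space. We observe $n\ge2$ independent copies of $(X,Y)\in[0,1]^p\times\mathcal Y$. Put
$$M(x,y)=\mathbb E[d^2(Y,y)\mid X=x],\qquad m(x)\in\arg\min_yM(x,y),\qquad \mathcal R(g)=\int M(x,g(x))\,dP_X(x).$$

Let $\mathcal P\subset[1,\infty)\times\mathbb N$ be a finite set of smoothness–dimension pairs. Let $\mathcal H=\mathcal H(l,\mathcal P,B)$ be the hierarchical composition class of depth $l$ and bound $B$, defined in Appendix A, and set
$$\gamma=\max_{(t,K)\in\mathcal P}K/t.$$
The model $\mathfrak M(\mathcal Y)$ consists of all laws with $M(\cdot,y)\in\mathcal H$ for every $y\in\mathcal Y$. This is the structural assumption in Theorem 2 of MLM.

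**Example 1 (Empirical distributions).** Let $\mathbb B$ be the closed unit ball of $\mathbb R^q$. Let $\mathcal Y_{s,q}$ be the set of measures $s^{-1}\sum_{k=1}^s\delta_{u_k}$ with $u_k\in\mathbb B$, equipped with $d=W_2$. We represent these measures by points of $E=(\mathbb R^q)^s$, with inner product $\langle u,v\rangle=s^{-1}\sum_ku_k\cdot v_k$. By Birkhoff's theorem,
$$d^2(u,v)=|u|^2+|v|^2-2H(u,v),\qquad H(u,v)=\max_\tau\langle\tau u,v\rangle,\tag{1}$$
where $\tau$ ranges over relabellings of the atoms. The function $H$ is the max filter of Cahill et al. (2022). We write $E_0=\{u:\sum_ku_k=0\}$.

When all responses have this form, the anchor-coverage condition of MLM forces $\mathcal Y\subset\mathcal Y_{s,q}$. Their glucose responses have $q=2$ and $s=2000$.

**Example 2 (Closed manifolds).** Let $\mathcal Y$ be a smooth compact connected Riemannian manifold without boundary, with its geodesic distance. Spheres and rotation groups are examples.

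### 2.2 Estimator

We define the estimator for a general loss $\ell(y,u)$, where $u$ ranges over a disjoint union $\mathcal U$ of finitely many copies of $[0,1]^D$. Write
$$L(x,u)=\mathbb E[\ell(Y,u)\mid X=x],\qquad L^*(x)=\min_{u\in\mathcal U}L(x,u).$$
The estimator uses a constant $\Lambda$ and a function class $\mathcal G$, specified in Assumptions 1 and 2 below. Set
$$A=1+4\Lambda D,\qquad J=\Big\lfloor\frac{\log_2n}{D+1+2\gamma}\Big\rfloor,\qquad\rho_j=2^{-j},\qquad\varepsilon_j=\big(\rho_j^{3-D}/n\big)^{1/(\gamma+2)}.$$
Let $\mathcal U_j$ be the grid of spacing $\rho_j$ in each cube. Let $\Pi_jf=\sum_{v\in\mathcal U_j}f(v)\varphi_{j,v}$ be multilinear interpolation on this grid, and put $\Pi_{-1}=0$.

1. **Increments.** For $0\le j\le J$ and $v\in\mathcal U_j$, define
$$Z_{j,v}=\ell(Y,v)-\big(\Pi_{j-1}\ell(Y,\cdot)\big)(v)+A\rho_j^2,\qquad f_{j,v}(x)=\mathbb E[Z_{j,v}\mid X=x].$$

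2. **Joint estimation at each level.** Fix a minimal $\varepsilon_j/2$-net of $\mathcal G$. For every choice $g=(g_v)_{v\in\mathcal U_j}$ of net elements, form the vector function with coordinates $g_v-(\Pi_{j-1}g)(v)+A\rho_j^2$, clipped to $[\rho_j^2,2A\rho_j]$. Call the resulting finite class $\mathcal F_j$. Select $(\widehat f_{j,v})_v\in\mathcal F_j$ by the tests in Lemma 1, applied to the responses $(Z_{j,v})_v$.

3. **Penalized selection.** For $u\in\mathcal U_J$, put
$$\widehat L(x,u)=\sum_{j=0}^J\sum_{v\in\mathcal U_j}\varphi_{j,v}(u)\Big\{\widehat f_{j,v}(x)-A\rho_j^2+\big(\widehat f_{j,v}(x)-4A\rho_j^2\big)_+\Big\}.$$
Let $\widehat u(x)$ be the first minimizer in a fixed ordering, and let $\widehat L^*(x)$ be the minimum.

## 3 Theory

### 3.1 General Theory for Semiconcave Losses

**Assumption 1.** The loss is measurable and $|\ell|\le\Lambda$. On each cube, $\ell(y,\cdot)$ is $\Lambda$-Lipschitz and $u\mapsto\ell(y,u)-\Lambda|u|^2$ is concave. For every $x$, the minimum $L^*(x)$ is attained at an interior point of some cube.

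**Assumption 2.** For every $u$, $L(\cdot,u)\in\mathcal G$, where $\log N(\varepsilon,\mathcal G)\le\Lambda\varepsilon^{-\gamma}$ for $0<\varepsilon\le1$.

These assumptions allow any design and do not require a unique minimizer. Define
$$\psi_n(D)=\begin{cases}n^{-1/(\gamma+2)},&D\le2,\\ n^{-1/(\gamma+2)}\log n,&D=3,\\ n^{-1/(\gamma+(D+1)/2)},&D\ge4.\end{cases}$$

**Theorem 1.** *Under Assumptions 1 and 2,*
$$\mathbb E\int\Big\{L(x,\widehat u(x))-L^*(x)+|\widehat L^*(x)-L^*(x)|\Big\}\,dP_X(x)\le C\psi_n(D).$$

**Remark 1.** Lipschitz continuity bounds the variance of $Z_{j,v}$ by $C\rho_j^2$. Semiconcavity makes $Z_{j,v}$ positive, with mean $O(\rho_j^2)$ near a minimizer. Its variance there is consequently $O(\rho_j^3)$, which explains the transition at $D=3$. The penalty protects the estimator from grid points where this variance bound fails.

### 3.2 Minimax Theory under Hierarchical Composition Models

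**Corollary 1.** *There are estimators with the following guarantees, uniformly over $\mathfrak M(\mathcal Y)$.*

*(a) On a closed Riemannian manifold of dimension $D$, $\ \mathbb E\mathcal R(\widehat m)-\mathcal R(m)\le C\psi_n(D)$.*

*(b) On $\mathcal Y_{s,q}$ with $s,q\ge2$, $\ \mathbb E\mathcal R(\widehat m)-\mathcal R(m)\le C\psi_n\big(q(s-1)-1\big)$.*

Our main result shows that (b) is optimal in the plane, up to logarithms. It holds even under the growth condition
$$M(x,y)-M(x,m(x))\ge c_0\,d^2(y,m(x))\qquad\text{for all }x,y.\tag{2}$$
We assume that some pair in $\mathcal P$ has second entry at least $2$, since otherwise every member of $\mathcal H$ depends on only one predictor. Let $(t,K)\in\mathcal P$ attain $\gamma$. Let $T$ be the ceiling of the largest smoothness in $\mathcal P$, and put $k_*=2T^3$.

**Theorem 2.** *Let $s\ge3$, and let $r$ be an integer with $1\le r\le2s-3$ and $p\ge K+k_*r$. There are positive constants $l_0,B_0,n_0,c_0,c$, depending only on $s,r,\mathcal P$, such that the following holds for $l\ge l_0$, $B\ge B_0$ and $n\ge n_0$.*

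*For every estimator $\widehat m$, there is a law in $\mathfrak M(\mathcal Y_{s,2})$ that has uniform $X$, satisfies (2), and gives, with probability at least $1/7$,*
$$\mathcal R(\widehat m)-\mathcal R(m)\ \ge\ c_0\int d^2(\widehat m(x),m(x))\,dx\ \ge\ c\,\frac{n^{-1/(\gamma+(r+1)/2)}}{(\log n)^4}.$$

Taking $r=2s-3$ and applying Corollary 1(b) identifies the minimax exponent.

**Corollary 2.** *Let $s\ge3$ and $p\ge K+k_*(2s-3)$, and fix $l\ge l_0$ and $B\ge B_0$. For all large $n$,*
$$c\,\frac{n^{-1/(\gamma+s-1)}}{(\log n)^4}\ \le\ \inf_{\widehat m}\sup_{\mathfrak M(\mathcal Y_{s,2})}\big\{\mathbb E\mathcal R(\widehat m)-\mathcal R(m)\big\}\ \le\ C\,n^{-1/(\gamma+s-1)}\log n.$$
*The last logarithm can be omitted if $s\ge4$. Over the laws that also satisfy (2), the same bounds hold for the expected integrated squared Wasserstein error.*

**Remark 2 (Comparison with MLM).** Any $k$ anchors in $\mathcal Y_{s,2}$ have covering radius at least $ck^{-1/(2s)}$. The bound of MLM is therefore at best
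$$\min_k\big\{k^{-1/(2s)}+\sqrt k\,n^{-1/(\gamma+2)}\big\}\asymp n^{-1/((\gamma+2)(s+1))}.$$
The conditional laws constructed for Theorem 2 dominate a fixed multiple of the law of $s$ independent uniform points. Their anchors thus cover $\mathcal Y_{s,2}$ at rate $(\log k/k)^{1/(2s)}$, so poor coverage is not the source of the lower bound.

**Remark 3 (The line).** Sorting identifies $\mathcal Y_{s,1}$ with a convex body in Euclidean space, and $m(x)$ is the conditional mean of the sorted vector. Each of its coordinates is an affine combination of $s+1$ functions $M(\cdot,y)$. The scalar case of Lemma 1, followed by projection, gives excess risk $O(n^{-2/(\gamma+2)})$ for every $s$. For $\gamma=1$ and $s=200$, this is $n^{-2/3}$. The optimal planar rate, given enough predictors, is $n^{-1/200}$ up to logarithms.

**Remark 4 (Number of predictors).** Suppose $p\ge K+k_*$ and $2s-3\ge p/k_*$. Taking $r=\lfloor(p-K)/k_*\rfloor$ shows that no estimator improves on $n^{-1/(\gamma+(p-K)/(2k_*))}$ by more than logarithmic factors. This is consistent with the theorem of MLM, in which the difficulty enters through the number and coverage of the anchors.

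## 4 Final Remarks

Under the assumption of MLM, the number of atoms in a bivariate response determines how much of the scalar deep-learning advantage survives. Different anchors may encode different compositional functions, and planar Wasserstein geometry lets many of them influence the Fréchet mean almost independently. Faster rates require further assumptions, such as a representation shared across anchors.

Some questions remain open. Our estimator uses exhaustive search and knowledge of the class, so it establishes a statistical limit without providing an efficient algorithm. The sharp lower bound needs $p$ to be at least proportional to $s$, which is not the case in the four-predictor glucose data of MLM. We prove no matching lower bound for manifolds.

For $q\ge3$, the excess-risk bound of Theorem 2 transfers by placing the responses in a plane, because the orthogonal part of a prediction only adds its squared norm to $M$. The denominator of the exponent then lies between $\gamma+s-1$ and $\gamma+q(s-1)/2$. We do not determine it.

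## Appendix A. Hierarchical composition models

Write $t=k+a$, with $k\ge0$ an integer and $a\in(0,1]$. A *component of type $(t,K)$ and bound $B\ge1$* is a $B$-Lipschitz function $g:\mathbb R^K\to\mathbb R$ whose partial derivatives of order at most $k$ are bounded by $B$, and whose derivatives of order $k$ are $a$-Hölder with constant $B$.

Coordinates have level zero. A function has level at most $l$ if it is a coordinate or equals $g(f_1,\dots,f_K)$, where $g$ is a component with type in $\mathcal P$ and each $f_i$ has level at most $l-1$. These functions form $\mathcal H(l,\mathcal P,B)$. Short branches can be padded by components that return their first argument on a bounded range. Up to the value of $B$, this is therefore the class of Kohler and Langer (2021) used by MLM.

Components are evaluated only on $[-B,B]^K$. There, those of type $(t,K)$ have log covering number at most $C\varepsilon^{-K/t}$ (Kolmogorov and Tikhomirov, 1959). Components are Lipschitz and there are finitely many composition trees, so
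$$\log N(\varepsilon,\mathcal H)\le C\varepsilon^{-\gamma},\qquad0<\varepsilon\le1.\tag{3}$$
The same bound holds for affine combinations of boundedly many members of $\mathcal H$ with fixed coefficients.

## Appendix B. Proofs

### B.1 Proof of Theorem 1

**Step 1: the increments.** The weights $\varphi_{j,v}(u)$ form a probability vector with barycenter $u$. They are supported on points of the same cube within distance $\sqrt D\rho_j$ of $u$. For $j\ge1$, Jensen's inequality and the Lipschitz bound give
$$-4\Lambda D\rho_j^2\le\ell(y,v)-\big(\Pi_{j-1}\ell(y,\cdot)\big)(v)\le2\Lambda\sqrt D\rho_j.$$
Hence $Z_{j,v}\in[\rho_j^2,2A\rho_j]$. This also holds for $j=0$, because $|\ell|\le\Lambda$. Since $\Pi_j\Pi_{j-1}=\Pi_{j-1}$, telescoping gives
$$L(x,u)=\sum_{j=0}^J\sum_v\varphi_{j,v}(u)\{f_{j,v}(x)-A\rho_j^2\},\qquad u\in\mathcal U_J.\tag{4}$$

**Step 2: increments near a minimizer.** Fix $x$ and an interior minimizer $u^*$. Semiconcavity provides a vector $\xi$ such that
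$$L(x,v)\le L^*(x)+\xi\cdot(v-u^*)+\Lambda|v-u^*|^2$$
on the cube of $u^*$. Minimality forces $\xi=0$.

Let $u^\circ\in\mathcal U_J$ be a nearest grid point to $u^*$. Then $L(x,u^\circ)\le L^*(x)+\Lambda D\rho_J^2$. If $\varphi_{j,v}(u^\circ)>0$, then $|v-u^*|\le2\sqrt D\rho_j$. For $j\ge1$ we also have $\Pi_{j-1}L(x,\cdot)\ge L^*(x)$. Consequently,
$$f_{j,v}(x)\le2A\rho_j^2\qquad\text{whenever }\varphi_{j,v}(u^\circ)>0.\tag{5}$$
For $j=0$, this follows from Step 1.

**Step 3: deterministic risk bound.** Let $\eta_j(x)=\max_v|\widehat f_{j,v}(x)^{1/2}-f_{j,v}(x)^{1/2}|$. Dropping indices, we have at every grid point
$$f\le\widehat f+2\eta\widehat f^{1/2}+\eta^2\le\widehat f+(\widehat f-4A\rho^2)_++4\sqrt A\rho\eta+2\eta^2.$$
At the points in (5), $\widehat f\le2f+2\eta^2\le4A\rho^2+2\eta^2$. Together with $\widehat f\le f+2\eta f^{1/2}+\eta^2$, this gives
$$\widehat f+(\widehat f-4A\rho^2)_+\le f+4\sqrt A\rho\eta+3\eta^2.$$
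Put $e(x)=\sum_j(4\sqrt A\rho_j\eta_j+3\eta_j^2)$. By (4),
$$L^*\le L(x,\widehat u)\le\widehat L^*+e\le\widehat L(x,u^\circ)+e\le L(x,u^\circ)+2e\le L^*+\Lambda D\rho_J^2+2e.$$
Both errors in the theorem are thus at most $\Lambda D\rho_J^2+2e(x)$.

**Step 4: estimation error.** The class $\mathcal F_j$ contains a function uniformly within $\varepsilon_j$ of $(f_{j,v})_v$, and $\log(2|\mathcal F_j|)\le C\rho_j^{-D}\varepsilon_j^{-\gamma}$. The choice of $J$ ensures $\varepsilon_j\le\rho_j^2$ for $j\le J$. Lemma 1 gives
$$\mathbb E\int\eta_j^2\,dP_X\le C\Big(\frac{\varepsilon_j^2}{\rho_j^2}+\frac{\rho_j^{1-D}\varepsilon_j^{-\gamma}}n\Big)\le C\frac{\varepsilon_j^2}{\rho_j^2}.$$
By Cauchy–Schwarz and $\varepsilon_j\le\rho_j^2$, we obtain $\mathbb E\int e\,dP_X\le C\sum_j\varepsilon_j$. This sum is $O(\varepsilon_0)$ for $D<3$, equals $(J+1)\varepsilon_0$ for $D=3$, and is $O(\varepsilon_J)=O(\rho_J^2)$ for $D>3$. Finally, $\rho_J^2\le4n^{-2/(D+1+2\gamma)}$. ∎

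### B.2 Proof of Corollary 1

**(a)** Cover the manifold by the interiors of finitely many closed cubes lying inside smooth charts. In each cube, $d^2(y,\cdot)$ is Lipschitz and semiconcave, uniformly in $y$ (Villani, 2009, Chapter 10, third appendix). Assumption 1 follows, and (3) gives Assumption 2.

**(b)** Extend $M(x,\cdot)$ to $E$ using (1). Write $u=(b,\dots,b)+\lambda e$, where $b\in\mathbb R^q$, $\lambda\ge0$, and $e$ belongs to the unit sphere of $E_0$. This sphere has dimension $D=q(s-1)-1$.

Let $b^*(x)$ be the conditional expectation of the average atom of $Y$. Put $\ell(y,e)=-H(y,e)$. This lies in $[-1,0]$, because $\langle\tau y,e\rangle$ averages to zero over $\tau$. Then
$$M(x,u)=M(x,0)+|b|^2-2b\cdot b^*(x)+\lambda^2+2\lambda L(x,e).\tag{6}$$
Taking $u=e/\sqrt s\in\mathbb B^s$ expresses $L(\cdot,e)$ as a fixed affine combination of two members of $\mathcal H$. Taking $\lambda=0$ and letting $b$ be a basis vector does the same for each coordinate of $b^*$.

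In charts of the sphere chosen as in (a), $\ell(y,\cdot)$ is a minimum of functions with uniformly bounded $C^2$ norms. Theorem 1 therefore applies and gives $\widehat e$ and $\widehat L^*$. Let $\widehat\lambda$ be $-\widehat L^*$ clipped to $[0,1]$. The scalar case of Lemma 1 gives $\widehat b$ with integrated squared error $O(n^{-2/(\gamma+2)})$.

By (6), the resulting configuration exceeds $\min_EM(x,\cdot)$ by
$$|\widehat b-b^*|^2+(\widehat\lambda+L^*)^2+2\widehat\lambda\{L(x,\widehat e)-L^*\}.$$
The middle term is at most $|\widehat L^*-L^*|$. Projecting each atom onto $\mathbb B$ cannot increase its distance to any response atom. The projected estimator has the asserted risk. ∎

### B.3 Auxiliary results

**Lemma 1 (Joint regression).** *Let $Z$ be a finite random vector with coordinates in $[a,b]\subset(0,\infty)$, and let $f=\mathbb E[Z\mid X]$. Let $\mathcal F$ be a finite class of vector functions with coordinates in $[a,b]$. Suppose some $\bar f\in\mathcal F$ satisfies $\max_v\|\bar f_v-f_v\|_\infty\le\varepsilon\le a$. From $n$ independent observations one can select $\widehat f\in\mathcal F$ with*
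$$\mathbb E\int\max_v\big(\widehat f_v^{1/2}-f_v^{1/2}\big)^2dP_X\le C\Big(\frac{\varepsilon^2}a+\frac{b\log(2|\mathcal F|)}n\Big).$$

In particular, consider a bounded scalar response whose regression function lies in a class satisfying (3). Shifting the response so that $a=1$ and taking $\varepsilon=n^{-1/(\gamma+2)}$ gives integrated squared error $O(n^{-2/(\gamma+2)})$.

*Proof.* For $g,g'\in\mathcal F$, let $v(x)$ be the first index maximizing $(g_v-g'_v)^2/(g_v+g'_v)$ at $x$. Let $\Delta^2(g,g')$ be the $P_X$-integral of this maximum. Let $T_n(g,g')$ be the sample mean of
$$\frac{g_v-g'_v}{g_v+g'_v}\Big(Z_v-\frac{g_v+g'_v}2\Big),\qquad v=v(X).$$
This statistic is antisymmetric. Choose $\widehat f$ to minimize $\max_{g'}T_n(g',g)$ over $g\in\mathcal F$.

Fix $g$ and write $\Delta=\Delta(\bar f,g)$. Since $\bar f_v+g_v\ge2a$,
$$\mathbb ET_n(\bar f,g)\ge\frac{\Delta^2}2-\frac{\varepsilon\Delta}{\sqrt{2a}}\ge\frac{\Delta^2}4-\frac{\varepsilon^2}{2a}.$$
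Moreover, $f_v\le\bar f_v+g_v$, so
$$\mathbb E\Big[\Big(Z_v-\frac{\bar f_v+g_v}2\Big)^2\,\Big|\,X\Big]\le b\Big(f_v+\frac{\bar f_v+g_v}2\Big)\le\frac32b(\bar f_v+g_v).$$
Each summand is thus bounded by $b$ and has second moment at most $\frac32b\Delta^2$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-\lambda}$,
$$T_n(\bar f,g)\ge\frac{\Delta^2(\bar f,g)}8-\xi\quad\text{for all }g,\qquad\xi=\frac{\varepsilon^2}{2a}+\frac{Cb(\lambda+\log|\mathcal F|)}n.$$
On this event, antisymmetry gives $\max_{g'}T_n(g',\bar f)\le\xi$. Hence $T_n(\bar f,\widehat f)\le\xi$ and $\Delta^2(\bar f,\widehat f)\le16\xi$. To finish, use $(\sqrt x-\sqrt y)^2\le(x-y)^2/(x+y)$ and the triangle inequality, and integrate over $\lambda$. ∎

From now on $q=2$ and $s\ge3$. Identify $\mathbb R^2$ with $\mathbb C$, read atom indices modulo $s$, and put $(Su)_k=u_{k-1}$. The map $I-S$ annihilates constant configurations and is invertible on $E_0$. Define
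$$v^0_k=\tfrac12e^{2\pi\mathrm ik/s},\qquad u^0=e^{\pi\mathrm i/s}v^0,\qquad\zeta^0=2\mathrm iv^0.$$
Then $|\zeta^0|=1$, $\zeta^0\perp v^0$, and $(I-S)u^0=\sin(\pi/s)\zeta^0$.

The atoms of $v^0$ nearest to $u^0_k$ are exactly $v^0_k$ and $v^0_{k+1}$. The only optimal relabellings of $u^0$ are therefore $u^0$ and $Su^0$. By continuity, there is $\epsilon_0>0$ such that
$$H(w,v)=\max\{\langle w,v\rangle,\langle Sw,v\rangle\}\quad\text{and}\quad|w-Sw|\ge c\qquad\text{if }|w-u^0|,\,|v-v^0|\le\epsilon_0.\tag{7}$$

We must also control anchors far from $u^0$, for which many matchings may be tied. Let $\Sigma(u,v)$ be the span of the vectors $\tau u-\tau'u$, where $\tau,\tau'$ are optimal in (1).

**Lemma 2 (Ties between matchings).** *There are $c_1>0$ and an open ball $V\subset\mathbb B^s$, centered at $v^0$ and of radius less than $\epsilon_0$, such that every $u\in E$ satisfies at least one of the following.*

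*(a) For every $v\in V$, $\operatorname{dist}(\zeta^0,\Sigma(u,v))\ge2c_1$.*

*(b) Some relabelling $w$ of $u$ has $w\ne Sw$ and $H(u,v)=\max\{\langle w,v\rangle,\langle Sw,v\rangle\}$ for every $v\in V$.*

*Proof.* Take $V$ so small that each $v\in V$ is a strictly convex polygon in the given cyclic order. Suppose (a) fails. Choose $v\in V$ and $\xi\in\Sigma(u,v)$ with $|\xi-\zeta^0|<2c_1$.

**Step 1: edge rotations.** For $f=\{k,k'\}$, let $b_f(v)\in E$ have entry $\mathrm i(v_k-v_{k'})$ at $k$, the opposite entry at $k'$, and zeros elsewhere.

These vectors are linearly independent as $f$ ranges over the edges of any triangulation of the polygon. Indeed, some vertex has only two incident edges. They are not parallel, so their coefficients vanish in any linear relation. Remove that vertex and repeat.

The vector $\zeta^0$ is a positive multiple of the sum of $b_f(v^0)$ over the $s$ sides. There are finitely many triangulations, and coefficients in an independent family vary continuously. Hence, if $V$ and $c_1$ are small, every expansion of $\xi$ in the vectors $b_f(v)$ of a triangulation has a nonzero coefficient on every side.

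**Step 2: the power diagram.** By linear programming duality, there are numbers $\phi_k$ such that every optimal matching assigns to $v_k$ an atom of $u$ in
$$R_k=\{z\in\mathbb R^2:z\cdot v_k-\phi_k\ge z\cdot v_{k'}-\phi_{k'}\text{ for all }k'\}.$$
These cells form a power diagram. It is dual to a subdivision of the polygon by noncrossing diagonals (Aurenhammer, 1987). An edge $f=\{k,k'\}$ of the subdivision corresponds to the edge $R_k\cap R_{k'}$ of the diagram, which is perpendicular to $v_k-v_{k'}$. The $s$ sides correspond to $s$ rays.

Each $v_k$ is an extreme point, so each cell is unbounded and has nonempty interior. It contains no line, so its boundary is connected. The graph of the diagram has no cycle, since a cycle would enclose a bounded cell.

**Step 3: differences of optimal matchings.** Consider two optimal matchings. Whenever they assign different atoms to $v_k$, both atoms also belong to other cells, and so lie on $\partial R_k$. Join the first to the second by the arc in $\partial R_k$.

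Subdivide the graph at the atoms. The starting points of these arcs are a permutation of their endpoints, so their sum is a finite $1$-chain with zero boundary. It vanishes because the graph has no cycle. Each segment of $R_k\cap R_{k'}$ is therefore traversed in opposite directions by the arcs for $k$ and $k'$, or by neither.

It follows that the difference of the two relabellings is a linear combination of the $b_f(v)$ over the subdivision. If the open ray dual to a side contains no atom, no arc enters it, and that side has coefficient zero. Both conclusions extend by linearity to $\xi$.

**Step 4: identification.** Complete the subdivision to a triangulation. By Step 1, each of the $s$ open rays contains an atom. The rays are disjoint, so each contains exactly one. Call $w_k$ the atom on the ray for $\{k,k+1\}$.

This atom belongs only to $R_k$ and $R_{k+1}$, so the only possible optimal relabellings are $w$ and $Sw$. Since $\xi\ne0$, both are optimal and $w-Sw=\lambda\xi$ for some $\lambda\ne0$.

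The centered part of $w$ is $w^\circ=\lambda(I-S)^{-1}\xi$. For small $c_1$ and $V$, the vector $u'=\sin(\pi/s)(I-S)^{-1}\xi$ is within $\epsilon_0$ of $u^0$ and satisfies $\langle u',v\rangle>0$. Optimality gives $\langle w^\circ,v\rangle\ge0$, because the average over all relabellings is zero. Thus $\lambda>0$.

Translation and positive scaling do not change optimal matchings. Applying (7) to $u'$ proves (b). ∎

Shrink $V$ so that $\langle v,v^0\rangle>0$ on $V$. Fix $\chi\in C_c^\infty(V)$ with
$$\chi\ge0,\qquad\chi(v^0)>0,\qquad|\widehat\chi(\xi)|\le Ce^{-c|\xi|^{1/2}}.$$
A product of rescaled copies of the standard bump $e^{-1/(1-b^2)}$ has this Fourier decay. Fix also an odd Schwartz function $G(b)=\int_1^2G_0(\lambda)\sin(\lambda b)\,d\lambda$, with $G_0\in C_c^\infty(1,2)$ and $G'(0)=1$. For a unit vector $\zeta\in E_0$ and $0<\rho<1$, define
$$\sigma_\zeta(dv)=\rho^2\,\partial_\zeta^2\big[\chi(v)G(\langle\zeta,v\rangle/\rho)\big]\,dv,\qquad\Phi_\zeta(u)=\int d^2(u,v)\,\sigma_\zeta(dv).$$

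**Lemma 3 (Localized perturbations).** *There is a small $c_2\in(0,c_1]$ such that the following hold uniformly in $\rho$ and $|\zeta-\zeta^0|\le c_2$.*

*(i) The measure $\sigma_\zeta$ has total mass zero, density bounded by $C$, and total variation at most $C\rho$.*

*(ii) For each $u\in\mathbb B^s$ there is a unit vector $a_u$, independent of $\zeta$ and $\rho$, such that for every $N$,*
$$|\Phi_\zeta(u)|\le C\rho^2\exp\big\{-c\big(\operatorname{dist}(\zeta,\mathbb Ra_u)/\rho\big)^{1/2}\big\}+C_N\rho^N.$$
*The constants do not depend on $u$.*

*(iii) If $|u-u^0|<\epsilon_0$ and $u-Su$ is a positive multiple of $\zeta$, then $|\nabla\Phi_\zeta(u)|\ge c\rho$.*

*Proof.* The density is a derivative of a compactly supported function, so it integrates to zero. It is a sum of three terms, each a bounded smooth function supported in $V$ times $G^{(j)}(\langle\zeta,v\rangle/\rho)$, with $j\le2$. This proves (i).

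**Case (a) of Lemma 2.** Consider the normal fan of the polytope $\operatorname{conv}\{\tau u\}$. The number of its cones is bounded in terms of $s$. On each full-dimensional cone, $d^2(u,\cdot)$ is a quadratic polynomial with bounded coefficients.

If a cone $\mathcal C$ of any dimension meets $V$, then its relative interior contains some $v\in V$, and $\operatorname{span}\mathcal C=\Sigma(u,v)^\perp$. The projection $\zeta_{\mathcal C}$ of $\zeta$ onto this span therefore has norm at least $c_1$. For $\psi\in C_c^\infty(V)$, the divergence theorem gives
$$\int_{\mathcal C}\psi e^{\mathrm i\lambda\langle\zeta,v\rangle}=\frac1{\mathrm i\lambda|\zeta_{\mathcal C}|^2}\Big[\sum_{\mathcal C'}\langle\zeta_{\mathcal C},\mathbf n_{\mathcal C'}\rangle\int_{\mathcal C'}\psi e^{\mathrm i\lambda\langle\zeta,v\rangle}-\int_{\mathcal C}(\partial_{\zeta_{\mathcal C}}\psi)e^{\mathrm i\lambda\langle\zeta,v\rangle}\Big].$$
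Here $\mathcal C'$ ranges over the facets, with outer unit normals $\mathbf n_{\mathcal C'}$.

Each facet is again a cone of the fan, and cones missing $V$ contribute zero. Iterating $N$ times bounds the integral by $C_N\|\psi\|_{C^N}|\lambda|^{-N}$. The function $\Phi_\zeta(u)$ is a bounded superposition of such integrals with $1/\rho\le|\lambda|\le2/\rho$. Hence $|\Phi_\zeta(u)|\le C_N\rho^N$, and any $a_u$ will do.

**Case (b) of Lemma 2.** Put $a=w-Sw$ and $a_u=a/|a|$. On $V$,
$$d^2(u,v)=|u|^2+|v|^2-\langle w+Sw,v\rangle-|\langle a,v\rangle|.$$
Integrating by parts twice yields
$$\Phi_\zeta(u)=2\rho^2\int\chi(v)G\Big(\frac{\langle\zeta,v\rangle}\rho\Big)dv-2\rho^2|a|\langle a_u,\zeta\rangle^2\int_{a^\perp}\chi(v)G\Big(\frac{\langle\zeta,v\rangle}\rho\Big)dv.\tag{8}$$
The first term does not depend on $u$, and it is $O(\rho^N)$ by the decay of $\widehat\chi$. For the second, Fourier inversion in the direction $a_u$ gives
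$$\Big|\int_{a^\perp}\chi(v)e^{-\mathrm i\langle\xi,v\rangle}dv\Big|=\frac1{2\pi}\Big|\int_{\mathbb R}\widehat\chi(\xi+ba_u)\,db\Big|\le Ce^{-c\operatorname{dist}(\xi,\mathbb Ra_u)^{1/2}}.$$
Apply this with $\xi=\pm\lambda\zeta/\rho$ and $1\le\lambda\le2$. Since $|a|\le2$, this proves (ii).

**The gradient.** By (7), formula (8) holds near $u^0$ with $a=u-Su$. Let $e=v^0-\langle v^0,\zeta\rangle\zeta\in E_0$. Move $u$ to $u+b|a|(I-S)^{-1}e$, which changes $a$ to $|a|(\zeta+be)$.

On the new hyperplane, $\langle\zeta,v\rangle=-b\langle e,v\rangle$. Since $G(0)=0$ and $G'(0)=1$, the derivative of (8) at $b=0$ is
$$2\rho|a|\int_{\zeta^\perp}\chi(v)\langle v^0,v\rangle\,dv.$$
The integral is continuous in $\zeta$. It is positive at $\zeta^0$, because $v^0\perp\zeta^0$. The direction of motion has bounded norm, so (iii) follows for small $c_2$. ∎

We next construct laws whose Fréchet means move through $r$ directions. Let $\upsilon$ be the uniform probability on $\mathbb B^s$. Choose orthonormal $e_1,\dots,e_r$ in $E_0\cap(u^0)^\perp$, a space of dimension $2s-3$. For $\theta\in[0,1]^r$, put
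$$\mu_\theta=\alpha\upsilon+(1-\alpha)\Big\{\Big(1-\sum_i\frac{\theta_i}r\Big)\delta_{u^0}+\sum_i\frac{\theta_i}r\,\delta_{u^0+r\kappa e_i}\Big\}.$$
Measures on $\mathbb B^s$ induce measures on $\mathcal Y_{s,2}$ by forgetting labels. Call a signed measure $\sigma$ *admissible* if it has total mass zero and $|\sigma|\le\alpha\upsilon/2$.

Fix a closed ball $U\subset\mathbb B^s$ about $u^0$, of radius $\varrho<\epsilon_0$. Take it so small that the atoms of its configurations are uniformly separated and $d(u,u')=|u-u'|$ on $U$.

**Lemma 4 (Base laws).** *For sufficiently small fixed $\alpha,\kappa>0$, the following hold for all $\theta$ and all admissible $\sigma$.*

*(i) The function $F(y)=\int d^2(y,v)(\mu_\theta+\sigma)(dv)$ has a unique minimizer in $\mathcal Y_{s,2}$, represented by an interior point $u(\theta,\sigma)$ of $U$. Moreover, $F(y)-\min F\ge c_0d^2(y,u(\theta,\sigma))$, and $\nabla F$ is $3$-Lipschitz on $U$.*

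*(ii) The unit vector $\zeta(\theta)$ in the direction of $(I-S)u(\theta,0)$ satisfies*
$$|\zeta(\theta)-\zeta^0|\le c_2,\qquad|\zeta(\theta)-\zeta(\theta')|\ge c|\theta-\theta'|.$$

*Proof.* Put $\nu=\upsilon+\sigma/\alpha$, which is a probability measure with $\nu\le2\upsilon$. Let $F_\nu$ be its Fréchet function.

For $u\in U$ and $\tau\ne\tau'$, the linear form $v\mapsto\langle u,\tau v-\tau'v\rangle$ has norm at least $c$. The optimal relabelling $\tau_{u,v}$ of $v$ is thus almost surely unique, and
$$\nabla F_\nu(u)=2u-2\int\tau_{u,v}v\,\nu(dv).$$
If $\tau_{u,v}\ne\tau_{u',v}$, one of these forms has absolute value at most $2|u-u'|$ at $v$. This event has $\nu$-measure at most $C|u-u'|$. Hence $\nabla F_\nu$ is bounded and Lipschitz on $U$, uniformly in $\nu$.

Write $a(\theta)=u^0+\kappa\sum_i\theta_ie_i$. For $r\kappa\le\varrho$, we have on $U$
$$F(u)=(1-\alpha)|u-a(\theta)|^2+\alpha F_\nu(u)+\text{constant}.$$
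For small $\alpha$, this is $1$-strongly convex and has a $3$-Lipschitz gradient. Its critical point solves
$$u=a(\theta)-\frac{\alpha}{2(1-\alpha)}\nabla F_\nu(u).\tag{9}$$
The right side is a contraction of $U$. Its fixed point lies within $C(\alpha+\kappa)$ of $u^0$.

If $d(y,u^0)>\varrho$, then $F(y)\ge(1-\alpha)(\varrho-r\kappa)^2$, whereas $F(u^0)\le(r\kappa)^2+4\alpha$. The difference is at least $\varrho^2/2$ for small $\alpha,\kappa$. Since the space has diameter $2$, this proves (i).

For $\sigma=0$, equation (9) shows that $u(\theta,0)-a(\theta)$ is $C\alpha\kappa$-Lipschitz in $\theta$. The map $u\mapsto(u-Su)/|u-Su|$ is smooth on $U$. The kernel of its differential at $u^0$ is spanned by $u^0$ and the constant configurations, so the differential is injective on $\operatorname{span}\{e_i\}$. Therefore
$$|\zeta(\theta)-\zeta(\theta')|\ge\{c-C(\alpha+\kappa)\}\kappa|\theta-\theta'|.$$
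Also $|\zeta(\theta)-\zeta^0|\le C(\alpha+\kappa)$. This proves (ii). ∎

### B.4 Proof of Theorem 2

Fix the constants in Lemmas 2–4. Choose $c_3>0$ so that $c_3\sigma_\zeta$ is always admissible. Write $\sigma_\theta=c_3\sigma_{\zeta(\theta)}$ and $\Phi_\theta=c_3\Phi_{\zeta(\theta)}$.

At $u(\theta,0)$, the Fréchet function of $\mu_\theta+\sigma_\theta$ has gradient $\nabla\Phi_\theta$. Lemmas 3(iii) and 4(i) give
$$d\big(u(\theta,\sigma_\theta),u(\theta,0)\big)\ge c\rho.\tag{10}$$

**Step 1: scales.** Set
$$\rho=n^{-1/(r+1+2\gamma)}(\log n)^{-2},\qquad h=\rho^{2/t},\qquad N=T(r+3).$$
For a large constant $A'$, let $J$ now denote the largest integer with $2^{-k_*J}\ge A'\rho\log^2(1/\rho)$. Put
$$\delta=4^{-J},\qquad\Theta=\big(2^{-k_*J}\mathbb Z\cap[0,1)\big)^r.$$
For large $n$ we have $\rho\le\delta^{T^3}$. Consequently,
$$h\le\delta^{T^2},\qquad\delta^{-T}\le\rho^{-1},\qquad|\Theta|\le\rho^{-r}.\tag{11}$$

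By Lemma 4(ii), the unit vectors $\zeta(\theta)$, $\theta\in\Theta$, lie near $\zeta^0$ and are $cA'\rho\log^2(1/\rho)$-separated. At most one of them lies within a small fixed fraction of this distance from any given line through the origin. If $A'$ is large enough, Lemma 3(ii) gives, for every $y$,
$$|\Phi_\theta(y)|\le C\rho^2\ \text{ for all }\theta\in\Theta,\qquad|\Phi_\theta(y)|\le C\rho^N\ \text{ for all but at most one }\theta.\tag{12}$$

**Step 2: a smooth map from predictors to parameters.** Start with $[0,1]$. At stage $j=1,\dots,J$, remove a central open gap of length $4^{-j}$ from each remaining interval. The total length removed is less than $1/2$. We obtain $2^J$ intervals $I_\epsilon$, indexed from left to right by $\epsilon\in\{0,1\}^J$. They have equal length at least $2^{-J-1}$, and they are at least $\delta$ apart.

Define $\Psi=\sum_j\epsilon_j2^{-k_*j}$ on $I_\epsilon$. Fill each gap with a rescaled fixed smooth monotone step. Across a gap of stage $j$, the rise is at most $2^{-k_*j}$. Since $k_*\ge2T$, the $C^T$ norm of $\Psi$ is bounded independently of $J$.

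Write the first $K+k_*r$ predictors as $(x',z)$, where $x'\in[0,1]^K$ and $z=(z_{ik})_{i\le r,\,k\le k_*}$. The other predictors are unused. Define
$$\vartheta_i(z)=\sum_{k=1}^{k_*}2^{k-1}\Psi(z_{ik})\in[0,1).$$
This interleaves binary digits. Each $\theta\in\Theta$ is therefore the value of $\vartheta$ on exactly one product $Q_\theta$ of the intervals $I_\epsilon$.

Enlarge each interval by $\delta/3$ on both sides. The enlarged boxes $Q_\theta^+$ are disjoint, and both $Q_\theta$ and $Q_\theta^+$ have volume comparable to $1/|\Theta|$.

For each interval $I$, choose a smooth $\eta_I$ with values in $[0,1]$, equal to one on $I$ and zero outside its enlargement, with $\|\eta_I\|_{C^T}\le C\delta^{-T}$. Fix $\beta\in C_c^\infty(-1,1)$ with $0\le\beta\le1$ and $\beta(0)=1$. For $Q_\theta=\prod_{i,k}I_{ik}$, put
$$\Gamma_\theta(z)=\beta\Big(\sum_{i,k}\{1-\eta_{I_{ik}}(z_{ik})\}\Big).$$
This equals one on $Q_\theta$ and zero outside $Q_\theta^+$. The sum $\Gamma=\sum_\theta\Gamma_\theta$ is given by the same formula with $\sum_I\eta_I$ in place of each $\eta_{I_{ik}}$.

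**Step 3: the family of laws.** Fix $b\in C_c^\infty\big((1/2,1)\times(0,1)^{K-1}\big)$ with values in $[0,1]$, equal to one on a set of positive measure. Index the cells $h(\mathbf j+[0,1]^K)$ by $\mathbf j\in\{0,\dots,\lfloor1/h\rfloor-1\}^K$. Let $\mathbf e$ be the first basis vector of $\mathbb R^K$. For an array of bits $\omega=(\omega_{\theta,\mathbf j})$, define
$$g_\theta(x')=\sum_{\mathbf j}\omega_{\theta,\mathbf j}\,b(x'/h-\mathbf j),\qquad f_\theta(x)=g_\theta\big(x'+\tfrac12h\Gamma_\theta(z)\mathbf e\big)-g_\theta(x').$$

We have $|f_\theta|\le1$, and $f_\theta$ vanishes unless $z\in Q_\theta^+$. The bit $\omega_{\theta,\mathbf j}$ affects $f_\theta$ only when $x'$ is in cell $\mathbf j$. Furthermore, $f_\theta=\omega_{\theta,\mathbf j}$ on
$$\Omega_{\theta,\mathbf j}=\{x:z\in Q_\theta,\ b(x'/h-\mathbf j+\mathbf e/2)=1\}.$$
These sets are disjoint. Each has volume at least $c/\mathcal N$, where $\mathcal N=|\Theta|\lfloor1/h\rfloor^K$ is the number of bits.

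Let $X$ be uniform, and let the conditional law of $Y$ be
$$\mu_{\vartheta(z)}+\sum_{\theta\in\Theta}f_\theta(x)\sigma_\theta.$$
At most one term of the sum is nonzero, so the perturbation is admissible. Lemma 4 gives (2). On $\Omega_{\theta,\mathbf j}$, we have $m(x)=u(\theta,\omega_{\theta,\mathbf j}\sigma_\theta)$.

**Step 4: membership in the compositional class.** Fix any $y\in\mathcal Y_{s,2}$. Then
$$M(x,y)=\int d^2(y,v)\,\mu_{\vartheta(z)}(dv)+\sum_\theta f_\theta(x)\Phi_\theta(y).\tag{13}$$

Call a family of functions *controlled* if it lies in $\mathcal H(l,\mathcal P,B)$ for some $l,B$ independent of $n,\omega,y$. Applying a univariate function of bounded $C^T$ norm preserves this property. So does applying a component of type $(t,K)$ with a fixed bound. Sums of boundedly many controlled functions are controlled, because a component with at least two inputs can perform addition on a bounded range.

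The first term of (13) is affine in $\vartheta(z)$ with bounded coefficients. It is controlled by Step 2.

The functions $h\Gamma_\theta$ and $h\Gamma$ are controlled. To see this, sum the univariate functions $\delta^T(1-\eta)$ and apply $a\mapsto h\beta(a/\delta^T)$. The last function has $C^T$ norm at most $Ch\delta^{-T^2}\le C$, by (11).

Consider the exceptional index in (12), if there is one. Since $|\Phi_\theta(y)|\le C\rho^2=Ch^t$ and the bumps have disjoint supports, $\Phi_\theta(y)g_\theta$ is a component of type $(t,K)$ with bound $C$. Thus $f_\theta\Phi_\theta(y)$ is controlled.

It remains to represent the sum $\sum'$ over all other indices. Put $W=|\Theta|\delta^{-T}$. Number the intervals $0,\dots,2^J-1$. Choose a smooth univariate function that equals this number on each enlarged interval, using rescaled steps between them.

Use its values at the $z_{ik}$ as digits in base $2^J$. This gives a function $\iota(z)$ taking distinct integer values $\iota_\theta\in[0,|\Theta|)$ on the boxes $Q_\theta^+$. It is a sum of $k_*r$ univariate functions with $C^T$ norms at most $CW$, so $\iota/W$ is controlled.

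Define $\widetilde g(\xi)=\sum'_\theta\Phi_\theta(y)\,g_\theta(\xi-2\iota_\theta\mathbf e)$. Its summands have disjoint supports. Checking separately on each $Q_\theta^+$ and outside their union gives
$$\sum\nolimits'_\theta f_\theta(x)\Phi_\theta(y)=\widetilde g\Big(x'+\big\{2\iota(z)+\tfrac12h\Gamma(z)\big\}\mathbf e\Big)-\widetilde g\big(x'+2\iota(z)\mathbf e\big).$$
In both terms, the first argument of $\widetilde g$ is controlled after division by $W$. By (11) and (12), the function $\xi\mapsto\widetilde g(W\xi_1,\xi_2,\dots,\xi_K)$ has $C^T$ norm at most
$$C\rho^N(W/h)^T\le C\rho^{N-T(r+3)}=C.$$
This sum is therefore controlled as well. All our laws belong to $\mathfrak M(\mathcal Y_{s,2})$ once $l$ and $B$ exceed fixed constants.

**Step 5: testing.** Flipping one bit changes the conditional law on a set of volume at most $C/\mathcal N$. On that set it changes the law by at most $C\rho$ in total variation, by Lemma 3(i). The total variation distance between the two laws of the sample is thus at most
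$$\frac{Cn\rho}{\mathcal N}\le Cn\rho^{r+1+2\gamma}\log^{2r}(1/\rho)\le\frac12$$
for large $n$.

For a given estimator and $a\in\{0,1\}$, put
$$\mathcal E_{\theta,\mathbf j}(a)=\int_{\Omega_{\theta,\mathbf j}}d^2\big(\widehat m(x),u(\theta,a\sigma_\theta)\big)\,dx.$$
By (10), $\mathcal E_{\theta,\mathbf j}(0)+\mathcal E_{\theta,\mathbf j}(1)\ge2c_4\rho^2/\mathcal N$ for some constant $c_4>0$. Call the bit *missed* if $\mathcal E_{\theta,\mathbf j}(\omega_{\theta,\mathbf j})\ge c_4\rho^2/\mathcal N$.

For every sample, at least one of the two values of the bit would be missed. Under the uniform prior on $\omega$, the total variation bound therefore shows that each bit is missed with probability at least $1/4$. The fraction of missed bits lies in $[0,1]$ and has mean at least $1/4$. It is consequently at least $1/8$ with probability at least $1/7$.

The same probability bound holds for some fixed $\omega$. On this event,
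$$\int d^2(\widehat m(x),m(x))\,dx\ge\frac{c_4\rho^2}8=\frac{c_4}8\,\frac{n^{-1/(\gamma+(r+1)/2)}}{(\log n)^4}.$$
Condition (2) gives the bound on excess risk. ∎
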